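# Lottery Tickets from Biases Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong lottery tickets are usually obtained by deleting most weights of a random network whose width grows with the required accuracy. We show that it suffices to delete biases, and that the width can stay fixed. Consider a 'looks-linear' orthogonal ReLU network of width $2m$ with Gaussian biases of scale $\sigma_l\le1$ in layer $l$. All weights are kept, and each bias is either kept or set to zero.

We prove that such tickets are universal approximators on $d$ inputs if and only if $m\ge d+1$ and $\sum_l\sigma_l=\infty$. For $\sigma_l=1$, a normalized target of width $k$ is approximated up to error $\epsilon$ at depth $\exp(O(k^3/m^2))$ times a polynomial in $m$, the target depth and $\log(1/\epsilon)$. The mask can be computed in time polynomial in the network size and $1/\epsilon$. The exponent $k^3/m^2$ is optimal for tickets with bounded Lipschitz constant, even if the biases may be trained to arbitrary real values. Hence pruning the biases and training them require the same order of width, $\Theta\big(k+\sqrt{k^3/\log D}\big)$, at every depth $D$ above a polynomial threshold.

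## 1 Introduction

The strong lottery ticket hypothesis (SLTH) asserts that pruning a random network can replace training it [21]. Fischer, Gadhikar and Burkholz [10] observed that this requires nonzero initial biases, because ReLU networks without biases are not universal. They asked for initializations that both propagate signals and contain tickets. One of their proposals adds random biases to the orthogonal 'looks-linear' scheme. Their existence proof treats a bias as one more weight, and weight pruning does the work.

We ask how much the biases can do by themselves. A looks-linear network is affine at initialization, because its neurons come in pairs whose nonlinearities cancel. Deleting one bias of a pair spoils the cancellation. This is a very weak form of control: it offers one bit per neuron and acts along a random direction that we cannot choose. It nevertheless suffices, and it leaves every weight matrix untouched.

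Our contributions are:

1. an exact characterization of the widths and bias scales for which bias pruning is universal (Theorem 3.2);
2. a constructive SLTH for bias pruning, in which the width does not depend on the accuracy, the confidence or the target depth (Theorem 4.1);
3. a lower bound with the same exponent, which also applies to bias training (Theorem 4.2);
4. the resulting optimal width for Lipschitz tickets, up to a constant factor (Corollary 4.3).

### 1.1 Related work

Malach et al. [16] proved the SLTH at polynomial width. Orseau et al. [19] and Pensia et al. [20] obtained widths logarithmic in $1/\epsilon$, the latter through Lueker's subset sum theorem [15]. Later work added biases [10], reduced the depth [5], spread subset sums over additional layers [7], and treated quantized weights [13]. These constructions prune weights. For neuron pruning with one hidden layer and no biases, Ferré et al. [9] show that the width must grow at least like $1/\epsilon$.

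The closest result on biases is due to Williams et al. [23]. They prove that training real-valued biases in a wide, shallow random network is universal, with widths that they describe as far too large to be informative. Giannou et al. [8] obtain polynomial sizes by tuning a real gain and a real shift per neuron. We know of no earlier theorem in which biases are only kept or deleted.

Looks-linear weights go back to [1, 6], and the version with paired biases to [10]. We also borrow several ideas: approximation by flows [14], a topological obstruction for narrow networks [12], trace potentials under rank-one updates [3], and the volume calculus for products of rotation-invariant matrices [18].

### 1.2 Notation

We write $\phi(x)=\max(x,0)$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Functions are considered on the Euclidean unit ball, with supremum norm $\|\cdot\|_\infty$. The letters $C,c$ denote positive universal constants whose values may change.

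A *target* with widths $n_0,\dots,n_L$ is a function $f(x)=\Lambda h^{(L)}$, where
$$x^{(0)}=x,\qquad h^{(l)}=A_lx^{(l-1)}+a_l,\qquad x^{(l)}=\phi(h^{(l)}).$$
We assume $\|A_l\|\le1$, $\sum_l|a_l|\le1$, $\Lambda\ge1$ and $\|f\|_\infty\le1$. By homogeneity, every ReLU network bounded by $1$ has this form for some $\Lambda$. We say that $f$ has *width* $k$ if $k\ge\max(n_0,\dots,n_{L-1},2n_L)$.

## 2 Motivation: Independent Initializations Are Not Universal at Fixed Width

Trained ReLU networks with $d$ inputs and hidden width $d+1$ approximate every continuous real function on a compact set [11]. Under the usual initializations, pruning has no such property at any fixed width.

**Lemma 2.1.** *Consider infinitely many ReLU layers of width at most $n$, whose weights and biases are independent and symmetric. Almost surely, the subnetworks of all finite truncations compute only finitely many nonconstant functions.*

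*Proof.* Each layer has only nonpositive parameters with probability at least $2^{-n^2-n}$. Almost surely this happens in some layer after the first. The inputs of that layer are nonnegative, so it outputs zero under every mask. ∎

Universality at fixed width therefore calls for a different kind of initialization.

## 3 Initialization for Bias Pruning

Let $m\ge\max(n_0,n_L)$. Draw independent Haar matrices $W_l\in O(m)$ and vectors $b_l\sim\mathcal N(0,\sigma_l^2I_m)$. The *mother network* has $D$ hidden layers of $2m$ neurons:
$$z_0=(x,0)\in\mathbb R^m,\qquad z_l=\phi(W_lz_{l-1}+\beta_l^+)-\phi(-W_lz_{l-1}+\beta_l^-),\qquad f_0(x)=PW_{D+1}z_D .$$
Here $\beta_l^\pm=\pm b_l$, and $P$ selects the first $n_L$ coordinates. The subtraction is carried out by the next layer, so the hidden weight matrices have the block form $\left[\begin{smallmatrix}W&-W\\-W&W\end{smallmatrix}\right]$. This is the scheme of [10], with the scales $\sigma_l$ left free.

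A *bias ticket* is obtained by setting some entries of the vectors $\beta_l^\pm$ to zero.

### 3.1 The Effect of a Pruned Bias

The matrices $U_l=W_l\cdots W_1$ are again independent and Haar. We follow the *state* $y_l=U_l^\top z_l$. Each neuron pair of layer $l$ corresponds to a row $u$ of $U_l$ and an entry $b$ of $b_l$. It changes only the coordinate $h=u\cdot y$.

**Lemma 3.1.** *The four masks of a pair replace $h$ by the following values.*

| biases kept | none | both | only $\beta^+$ | only $\beta^-$ |
|---|---|---|---|---|
| new value | $h$ | $h+b$ | $h+\phi(h+b)-\phi(h)$ | $h+b-\phi(h+b)+\phi(h)$ |

*For $h$ between $0$ and $-b$, the last two values are $0$ and $2h+b$, in some order.*

This follows from $\phi(h)-\phi(-h)=h$. In particular, a layer whose biases are all pruned leaves the state unchanged. An unfavorable layer can thus be skipped, which removes the obstruction of Lemma 2.1.

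### 3.2 Signal Preservation and Universality

Fix one infinite sequence $(W_l,b_l)$, with $n_0=d\le m$ and $n_L=1$. Call it *universal* if, for every continuous $g$ and every $\epsilon>0$, all sufficiently deep mother networks contain a bias ticket within $\epsilon$ of $g$. The output is not rescaled.

**Theorem 3.2 (Universality).** *Let $0\le\sigma_l\le1$. If*
$$m\ge d+1\qquad\text{and}\qquad\sum_l\sigma_l=\infty,$$
*then the sequence is almost surely universal. If either condition fails, it is almost surely not universal.*

*Proof idea.* Keeping a single small bias shifts a half-space slightly. Many such shifts with evenly spaced thresholds follow the flow of the vector field $\pm u\,\phi(u\cdot y)$. Together with translations, these flows generate all ReLU networks of width $m$. The full proof is in Appendix A.1.

At initialization, $\mathbb E|z_D|^2=|x|^2+m\sum_{l\le D}\sigma_l^2$, as computed in [10]. For $m\ge d+1$, bounded signals and universality of bias pruning therefore hold together exactly when
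$$\sum_l\sigma_l^2<\infty\qquad\text{and}\qquad\sum_l\sigma_l=\infty .$$
One such choice is $\sigma_l=1/(l\sqrt m)$. The geometric schedule that [10] designed for weight pruning decays too fast for this purpose.

## 4 Existence of Bias Tickets

### 4.1 SLTH for Bias Pruning

With biases of constant scale, the required depth grows only polylogarithmically in $1/\epsilon$.

**Theorem 4.1 (Existence of bias tickets).** *Let $f$ be a target of width $k$ and depth $L$. Let $\epsilon,\delta\in(0,1)$, $m\ge k+3$, $\sigma_l=1$ and $\ell=\log(mL\Lambda/\epsilon)$. Suppose that*
$$D\ \ge\ C\Big(e^{Ck^3/m^2}\,m^{5/2}\,(kL+n_L^2\ell)\,\ell+m^7\Big)\log\frac2\delta .$$
*Then, with probability at least $1-\delta$, there is a bias ticket $f_\epsilon$ such that $\|f-\lambda f_\epsilon\|_\infty\le\epsilon$ and $\lambda f_\epsilon$ is $(\Lambda+\epsilon)$-Lipschitz. Here $\lambda=C_0m^{13/2}$ for a universal constant $C_0$. In exact real arithmetic, the mask can be computed from $f$ and $f_0$ in time polynomial in $D$ and $\Lambda/\epsilon$.*

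The output scale $\lambda$ depends only on the width. In [10] it grows exponentially with the depth.

*Proof idea.* We store the activations $v$ of the target in the state as $y=o+Xv$. The slopes $0$ and $2$ in Lemma 3.1 give random rank-one updates of the Gram matrix $X^\top X$. A fraction $e^{-O(1+k^3/m^2)}$ of all directions moves this matrix towards any prescribed goal.

Coarse control of the Gram matrix then gives precise control of the computation. To evaluate $\phi(w\cdot v)$, we shrink everything orthogonal to $w$, so that a random neuron reads $w\cdot v$. To apply a matrix, we shrink its kernel and then project. The full proof is in Appendices A.2–A.5.

### 4.2 The Optimal Width

The exponential factor is unavoidable, already for the identity function.

**Theorem 4.2 (Lower bound).** *For every $K\ge1$ there are $c_K,d_K>0$ with the following property. Let $n_0=n_L=d\ge d_K$, $m\ge d$ and*
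$$D\le c_K\,\frac{d^2}{m}\,e^{c_Kd^3/m^2}.$$
*With probability at least $1-e^{-c_Kd^2}$ over the weights, no choice of real biases $\beta_l^\pm$, output bias and output scale yields a $K$-Lipschitz function within $1/2$ of the identity.*

*Proof idea.* Whatever the biases are, every pair has slope $0$, $1$ or $2$. Each slope that deviates from the rest of its layer spreads the singular values of the Jacobian. This lowers the probability of a well-conditioned Jacobian by a factor $e^{-c_Kd^3/m^2}$, and only $mD$ pairs are available to compensate. The full proof is in Appendix A.6.

Fix $k,L,D$ and $\epsilon\le1/2$. Consider the targets of width $k$ and depth at most $L$ with $\Lambda=1$. Let $m^*$ be the least $m$ such that each of them has, with probability at least $1/2$, a rescaled bias ticket that is $2$-Lipschitz and has error at most $\epsilon$.

**Corollary 4.3.** *If $D\ge(kL/\epsilon)^C$, then*
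$$m^*=\Theta\Big(k+\sqrt{k^3/\log D}\Big).$$
*The same holds if the biases may be trained to arbitrary real values.*

*Proof.* For $m=k+3+\lceil C\sqrt{k^3/\log D}\,\rceil$, the exponential in Theorem 4.1 is at most $\sqrt D$. The remaining polynomial is also at most $\sqrt D$.

Conversely, $m\ge k$ because there may be $k$ inputs. This settles bounded $k$. For large $k$, apply Theorem 4.2 with $d=\lfloor k/2\rfloor$ and $K=2$. It gives either $m\ge cd^2$ or $\log D\ge cd^3/m^2$. ∎

## 5 Discussion

Nonzero biases were introduced into the SLTH as a necessary complement to weight pruning. In looks-linear networks they can replace it. They also give universality at width $2d+2$, whereas no fixed width suffices for independent symmetric parameters. For Lipschitz tickets of polynomial depth, the critical width is of order $k^{3/2}/\sqrt{\log k}$, and real-valued biases do not lower it.

These are results about expressiveness. Bias tickets are dense and very deep, and we have not optimized the polynomial factors in Theorem 4.1. The lower bound uses the Lipschitz constraint and says nothing about approximations with very large derivatives. Our algorithm needs the target network. Whether good bias masks can be learned from data remains open.

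## A Theory

In all constructions, biases that are not mentioned are pruned.

### A.1 Universality: Proof of Theorem 3.2

**Necessity.** If $\sum\sigma_l<\infty$, then $\sum|b_l|<\infty$ almost surely. By Lemma 3.1, layer $l$ moves the state by at most $|b_l|$. Each initial segment has finitely many masks, and the readouts lie in a compact set. So the tickets form a totally bounded family, which is not dense.

Now let $m=d$. The four maps in Lemma 3.1 are locally uniform limits of increasing homeomorphisms. Hence $x\mapsto y_D$ is a uniform limit of homeomorphisms on the ball. A nonzero linear functional of a homeomorphism has no interior maximum. So every ticket attains its maximum on the boundary sphere, and $1-|x|^2$ cannot be approximated.

**Sufficiency.** In this proof, $(u_l,b_l)$ denotes the first pair of layer $l$. For every open spherical cap $O$ and every $\beta>0$, almost surely
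$$\sum_l b_l\,\mathbf 1\{u_l\in O,\ 0<b_l<\beta\}=\infty .$$
Indeed, the terms are independent, nonnegative and bounded, and their means are at least a constant multiple of $\sigma_l$. By countability, this holds for all $O$ and $\beta$ at once. Thus, for every unit vector $u$ and $s,\alpha>0$, there are arbitrarily late finite sets of layers, called *runs*, with
$$|u_l-u|\le\alpha,\qquad b_l>0,\qquad s\le\textstyle\sum b_l\le(1+\alpha)s .$$

Let $\mathcal G$ be the set of continuous maps $\mathbb R^m\to\mathbb R^m$ that masks approximate arbitrarily well on every compact set, starting from any layer. It is closed under composition and locally uniform limits. Keeping both biases along a run shows that $\mathcal G$ contains all translations.

Fix a radius $R$ and consider $|y|\le R$. Implied constants may depend on $R$. Take a run with small $\alpha=s$ and keep only $\beta^+$. By Lemma 3.1, each of its layers adds $b_lu_l$ if $h\ge0$ and nothing if $h\le-b_l$. So the run moves every point by $O(s)$. Outside a slab $|u\cdot y|=O(s)$, it adds
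$$s\,u\,\mathbf 1\{u\cdot y>0\}+O(s^2).$$
Keeping only $\beta^-$ and then translating by $-su$ gives the opposite sign. Translations of accuracy $s^2$ before and after the run move the threshold from $0$ to any value in $[0,R]$.

Compose $N$ such runs with $s=N^{-2}$ and thresholds $jR/N$ for $j=1,\dots,N$. A point moves by $O(1/N)$ in total, so it crosses or enters the slabs of only $O(1)$ thresholds. The composition is therefore
$$y\mapsto y\pm\frac{1}{RN}\,u\,\phi(u\cdot y)+O(N^{-2}).$$
This is an Euler step for the Lipschitz field $\pm u\,\phi(u\cdot y)$, with second-order error. Choose $R$ so that the trajectories of interest stay in the ball of radius $R-1$, iterate, and let $N\to\infty$. By Gronwall's inequality, $\mathcal G$ contains the flow maps
$$y\mapsto y+(a-1)\,u\,\phi(u\cdot y),\qquad a>0 .$$

Taking $u=-e_i$ and $a\to0$ gives the ReLU in coordinate $i$. Combining $u$ with $-u$ scales the direction $u$ by $a$, so $\mathcal G$ contains all positive definite matrices. Every real matrix with positive determinant is a product of these [2]. By closure, $\mathcal G$ contains all affine maps with nonnegative determinant.

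By [11], it suffices to approximate a scalar ReLU network $g$ with hidden width $m\ge d+1$. Pad its input with zeros. Swapping two neurons where necessary, from the first hidden layer to the last, makes all hidden weight determinants nonnegative. For a unit vector $v$, the last matrix of $y\mapsto g(y)v$ is singular. Hence this map lies in $\mathcal G$.

Finally, take a fine finite net of unit vectors. For all large $D$, the first $D$ layers can approximate $g(\cdot)v$ for each $v$ in the net. Choose $v$ close to the first row of $U_{D+1}$. ∎

### A.2 Translations

In Appendices A.2–A.5 we assume $\sigma_l=1$, $k\ge2$ and $m\ge k+3$. We put $t=1+k^3/m^2$, so that $t\le m$.

**Lemma A.1.** *Let $\eta\in(0,1]$.*

*(a) For any $e\in\mathbb R^m$, a greedy rule produces a translation within $\eta$ of $e$. The expected number of layers is at most $C(|e|/\sqrt m+\sqrt m/\eta)$.*

*(b) Let $|u|=1$ and $|a|\le1$. With probability at least $3/4$, a block of $C\log(2/\eta)$ layers contains a translation $\tau$ with $|u\cdot\tau-a|\le\eta$ and $|\tau|\le C\sqrt m\log(2/\eta)$.*

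*Proof.* (a) Let $e$ be the remaining error, and $e_i=u_i\cdot e$ its coordinates in the next layer. Keep both biases of pair $i$ if $|e_i-b_i|<|e_i|$. Then $|e|$ never increases.

Put $\nu=\min(|e_i|,1)$. With probability at least $c\nu$, the bias $b_i$ has the sign of $e_i$ and modulus in $[\nu/2,\nu]$. In that case $e_i^2$ drops by at least $\nu|e_i|/2$. Also, $|e_i|\ge|e|/(2\sqrt m)$ with probability at least $c$. Summing over $i$ and dividing by $2|e|$ shows that $|e|$ drops in expectation by at least $c\min(|e|^2/\sqrt m,\sqrt m)$.

By optional stopping, reaching error $\sqrt m$ takes expected time at most $C|e|/\sqrt m$. Passing from error $2s$ to $s\le\sqrt m$ takes at most $C\sqrt m/s$. Sum over dyadic $s$.

(b) Keeping all biases of a layer translates by $\tau_l\sim\mathcal N(0,I_m)$. The law of $u\cdot\tau_l$ is a mixture that contains $U[-1,1]$ with weight at least $0.48$. By Lueker's theorem [15, 20], with probability at least $0.99$, every number in $[-1,1]$ is within $\eta$ of a subset sum of $C\log(2/\eta)$ such uniform variables. Markov's inequality bounds $\sum_l|\tau_l|$. ∎

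**Trials.** We write the state as $y=o+Xv$, where only the vector $v$ of *registers* depends on the input. A *trial* is a block of fresh layers, entered with $|o|\le1$.

We first inspect the last layer of the block. If it is *good*, in a sense specified below, it determines a desired offset. We try to reach that offset by Lemma A.1, using the earlier layers of the block, which are independent of the last. The block is taken long enough for this to succeed with probability at least $1/2$.

If anything fails, we prune all biases in the block and start a new trial. After a success, we restore $|o|\le1$ by Lemma A.1(a). If the last layer is good with probability at least $\pi$, the expected number of trials is at most $2/\pi$.

### A.3 Control of the Gram Matrix

For positive definite $G$, let $\Phi(G)=\operatorname{tr}G+\operatorname{tr}G^{-1}$.

**Lemma A.2.** *Let $G$ be $r\times r$ with $r\le k+2$ and $\Phi(G)\ge8r$. Let $p$ consist of the first $r$ coordinates of a uniform unit vector in $\mathbb R^m$. With probability at least $e^{-Ct}$, we have $|p|<1$ and some $\gamma\in\{-1,3\}$ satisfies*
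$$\Phi\big(G^{1/2}(I+\gamma pp^\top)G^{1/2}\big)\le(1-c/m^2)\,\Phi(G).$$

*Proof.* Write $p=\sqrt q\,\omega$, where $q\sim\mathrm{Beta}(r/2,(m-r)/2)$ is independent of the uniform direction $\omega$. Put $q_0=\min(4r/m,1/24)$ and $\xi=3q_0$.

*The radius.* We claim that $c/m\le q\le q_0$ with probability at least $e^{-Ct}$. If $q_0=4r/m$, the upper bound fails with probability at most $1/4$ by Markov's inequality. So does the lower bound for small $c$, since $q\ge p_1^2$. Otherwise $m\le Ck$, so $t\ge cm$. The claim then holds because the density of $q$ on $[1/48,1/24]$ is at least $e^{-Cm}$.

*The direction.* Let $S$ be whichever of $G,G^{-1}$ has the larger trace, so that $\operatorname{tr}S\ge\Phi/2\ge4r$. Put $H=S-(1+\xi)S^{-1}$.

Let $g$ have independent centered Gaussian coordinates in an eigenbasis of $S$. Their variance is $1+4\xi$ where the eigenvalue is at least $1$, and $1$ elsewhere. Then
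$$\mathbb E\,g^\top Hg\ \ge\ -\xi\operatorname{tr}S+4\xi(\operatorname{tr}S-2r)\ \ge\ \xi\Phi/2 .$$
A nonzero centered Gaussian quadratic form $Y$ satisfies $\mathbb EY^4\le15(\mathbb EY^2)^2$. By Hölder's inequality, $\Pr(Y\ge0)\ge(\mathbb EY^2)^2/(4\mathbb EY^4)\ge1/60$. Also, $\Pr(|g|^2>200r)\le1/120$. So, with probability at least $1/120$, the direction $\omega=g/|g|$ satisfies
$$\omega^\top H\omega\ge\xi\Phi/(400r).\tag{1}$$

The density of $g$ relative to the standard Gaussian has second moment at most $(1-16\xi^2)^{-r/2}\le e^{16\xi^2r}\le e^{Ct}$. By Cauchy–Schwarz, a uniform $\omega$ satisfies (1) with probability at least $e^{-Ct}$. Since $\xi/r\ge1/(8m)$, the two events together give $p^\top Hp\ge c\Phi/m^2$.

*The update.* By the Sherman–Morrison formula, the potential changes by
$$\gamma\,p^\top Gp-\frac{\gamma}{1+\gamma q}\,p^\top G^{-1}p .$$
Take $\gamma=-1$ if $S=G$, and $\gamma=3$ otherwise. We have $(1-q)^{-1}\le1+\xi$ and $1+3q\le1+\xi\le3$. In both cases the change is therefore at most $-p^\top Hp$. ∎

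**Lemma A.3 (Steering).** *Let $X\in\mathbb R^{m\times r}$ with $r\le k+2$, and let $|o|\le1$. Suppose that both $X^\top X$ and a symmetric matrix $T$ have spectrum in $[1/\kappa,1]$, where $\kappa\ge2$. An expected number of at most $e^{Ct}m^{5/2}\log\kappa$ layers implements $o+Xv\mapsto o'+X'v$ for all $|v|\le10$, where*
$$|o'|\le1,\qquad T/(8r)\preceq X'^\top X'\preceq8r\,T .$$

*Proof.* Choose $T_0=X^\top X,T_1,\dots,T_J=T$ on the segment between these matrices, with $T_j/2\preceq T_{j+1}\preceq2T_j$ and $J\le C\log\kappa$. Interpolation weights $2^{-i}$ and $1-2^{-i}$, for $1\le i\le\lceil\log_2\kappa\rceil$, achieve this.

In stage $j$, put $G=T_j^{-1/2}X^\top XT_j^{-1/2}$ for the current $X$. We reduce $\Phi(G)$ to at most $8r$, so each stage begins with $\Phi(G)\le16r$. After the last stage, $\Phi(G)\le8r$ gives the claimed inequalities.

Write $XT_j^{-1/2}=QG^{1/2}$, where $Q$ has orthonormal columns. Multiplying the coordinate along $u$ by $0$ or $2$ changes $G$ as in Lemma A.2, with $p=Q^\top u$ and $\gamma=-1$ or $3$. Hence $Cm^2$ such moves complete a stage.

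It remains to implement a move. Throughout, $\|X\|_F^2\le\operatorname{tr}G\le16m$. For uniform $u$ and a unit vector $e$, we have $\mathbb E\exp(m(u\cdot e)^2/4)\le2$. By Jensen's inequality, $\Pr(|X^\top u|>s)\le2e^{-s^2/64}$. Choose $s=C\sqrt t$ so that this is at most half the probability bound in Lemma A.2.

Call a layer good if its first pair $(u,b)$ satisfies the conclusion of Lemma A.2 as well as
$$|X^\top u|\le s,\qquad 20s+2\le b\le20s+3 .$$
This has probability at least $e^{-Ct}$. The trial moves the offset to within $1$ of $-bu/2$, which takes $C\sqrt m$ layers. Then $|h+b/2|\le1+10s\le b/2$ for all $|v|\le10$. By Lemma 3.1, both slopes $0$ and $2$ are available. ∎

### A.4 Simulation of One Neuron

A *step* is a map
$$v\mapsto B\binom{v}{s\,\phi(w\cdot v)},\qquad B\in\mathbb R^{r'\times(r+1)},\quad\|B\|\le2,\quad|w|=1,$$
where $r'\le r\le k+1$ and $s\in\{0,1\}$ is a *switch*. Call $(o,X)$ *admissible* if $|o|\le1$ and the singular values of $X$ lie in $[c_1m^{-3},1]$. The universal constant $c_1$ is determined at the end of the next proof.

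**Lemma A.4.** *Fix a step, an admissible $(o,X)$, a number $0<\eta\le1/m$, and a matrix $V_*\in\mathbb R^{m\times r'}$ with orthonormal columns. An expected number of at most $e^{Ct}m^{5/2}\log(1/\eta)$ layers implements*
$$o+Xv\ \mapsto\ o'+X'\tilde B\binom{v}{s\,\phi(\tilde w\cdot v+\tilde\theta)}\qquad\text{for all }|v|\le4 .$$
*Here $\|\tilde B-B\|,|\tilde w-w|,|\tilde\theta|\le\eta$, the pair $(o',X')$ is admissible, and $\sigma_{\min}(V_*^\top X')\ge cm^{-4}$. The switch $s$ is the mask bit of a single bias, and nothing else in the construction depends on it.*

*Proof.* Put $\rho=m^{-3/2}/3000$ and $\zeta=\eta^{C}$ with $C$ large.

*Part 1: isolate $w$.* Steer to $T=\rho^2(ww^\top+\zeta^2I)$. The new $X$ satisfies
$$|Xw|\ge\rho/\sqrt{8m},\qquad\|X(I-ww^\top)\|\le\sqrt{8m}\,\rho\zeta,\qquad\|X\|\le4\sqrt m\,\rho .$$

*Part 2: apply the ReLU.* Fix a unit vector $n$ orthogonal to the range of $X$. Call a layer good if its first pair satisfies
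$$1\le b\le2,\qquad \mu:=u\cdot Xw\ge\frac{|Xw|}{2\sqrt m},\qquad u\cdot n\ge\frac1{2\sqrt m}.$$
This has probability at least $c$. It gives $\mu\ge\rho/(6m)$, so $\tilde w=X^\top u/\mu$ satisfies $|\tilde w-w|\le Cm^{3/2}\zeta\le\eta$.

The trial moves the offset to within $1$ of $-bu$. It then uses Lemma A.1(b) to obtain $u\cdot o+b=\mu\tilde\theta$ with $|\tilde\theta|\le\eta$. Now $h+b=\mu(\tilde w\cdot v+\tilde\theta)$ has modulus at most $1$, so $h\le0$.

Keep the bias $\beta^+$ of this pair exactly when $s=1$. By Lemma 3.1, the state becomes
$$o+X^+v^+,\qquad X^+=[X,\ \mu u],\qquad v^+=\binom{v}{s\,\phi(\tilde w\cdot v+\tilde\theta)} .$$
We have $|v^+|\le10$. The lower bounds on $u\cdot n$, $\mu$ and $\sigma_{\min}(X)$ show that the singular values of $X^+$ lie in $[\eta^C,1]$.

*Part 3: shrink the kernel.* Raise the singular values of $B$ that are below $\eta/2$ to $\eta/2$, and call the result $B_1$. Let $B_1^\dagger$ be its pseudoinverse and $N=I-B_1^\dagger B_1$. Steer $X^+$ to $T=\rho^2(B_1^\top B_1+\zeta^2I)$. The resulting matrix $Y$ satisfies
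$$|Yv^+|\le\frac1{40m},\qquad\|YN\|\le\sqrt{8m}\,\rho\zeta,$$
and the singular values of $YB_1^\dagger$ lie in $[\rho/\sqrt{8m},1]$.

*Part 4: project.* Let $Q$ be an orthonormal basis of the range of $YB_1^\dagger$. For a layer with pairs $(u_i,b_i)$, put $V=[u_1,\dots,u_{r'}]$. Call the layer good if
$$\min_i|b_i|\ge\frac1{10m},\qquad\sum_ib_i^2\le16m,\qquad\sigma_{\min}(Q^\top V)\ge\frac cm,\qquad\sigma_{\min}(V_*^\top V)\ge\frac cm .$$
The first two conditions fail with probability at most $0.08$ and $1/16$.

For the last two, write $V=Z(Z^\top Z)^{-1/2}$ with $Z$ standard Gaussian, and note that $\mathbb E\|Z\|\le2\sqrt m$. An $r'\times r'$ standard Gaussian matrix has least singular value below $a/\sqrt{r'}$ with probability at most $2.35a$ [22]. Hence, for small $c$, each of these conditions fails with probability at most $0.1$.

The trial moves the offset to within $1/(40m)$ of $-\frac12\sum_ib_iu_i$, using $Cm^{3/2}$ layers. Every coordinate $h_i$ then lies between $0$ and $-b_i$. We choose the value $0$ for all $i>r'$, which applies the projection $VV^\top$.

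Put $F=V^\top YB_1^\dagger$. Its singular values lie in $[c_1m^{-3},1]$ for a universal constant $c_1$. Moreover,
$$VV^\top Y=X'\tilde B,\qquad X'=VF,\qquad\tilde B=B_1+F^{-1}V^\top YN .$$
Finally, $\|\tilde B-B_1\|\le Cm^2\zeta\le\eta/2$ and $\sigma_{\min}(V_*^\top VF)\ge cm^{-4}$. ∎

### A.5 Existence of Bias Tickets: Proof of Theorem 4.1

Condition on $U_{D+1}$, so that the output is $V_*^\top y_D$ for a fixed $V_*$ with orthonormal columns. Put $\eta=(\epsilon/(mL\Lambda))^{C}$ with $C$ large.

We use $k+1$ registers, initially $v=(x,0,1)$. The initial state is $o+Xv$ with $o=-e_{k+1}$ and $X=[e_1,\dots,e_{k+1}]$, which is admissible.

**The program.** We chain the following steps. Purely linear steps have $s=0$.

1. For each target layer, one linear step maps $(x^{(l-1)},0,1)$ to $(h^{(l)},0,1)$. Its norm is at most $1+|a_l|$. If $l<L$, then $n_l$ further steps, with $s=1$, each replace one register by its positive part.
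2. Next, $\lceil\log_2\Lambda\rceil$ linear steps multiply the first $n_L$ registers by factors in $[1,2]$ with product $\Lambda$. Now $v=(f(x),0,1)$.
3. Registers $n_L+1,\dots,2n_L$ serve as accumulators. Put $w_0=e_{k+1}$ and $w_j=(e_j+2e_{k+1})/\sqrt5$ for $1\le j\le n_L$, so that $1/\sqrt5\le w_j\cdot v\le3/\sqrt5$. For each accumulator $i$, each $0\le j\le n_L$, each sign and each $1\le p\le\lceil\log_2(1/\eta)\rceil$, one step adds $\pm s\,2^{-p}m^{-2}\phi(w_j\cdot v)$ to accumulator $i$. These switches are left open for now.
4. A last linear step, with $r'=n_L$, discards everything but the accumulators.

There are $J\le C(kL+n_L^2\log(1/\eta))$ steps. The absolute values of the coefficients in item 3 sum to at most $1/2$. Hence, for all switch settings, $|v|\le3$ throughout. If $K_j$ is the Lipschitz constant of step $j$, then $\prod_j\max(1,K_j)\le e^2\Lambda$.

We simulate the steps by Lemma A.4, using the true readout $V_*$ in the last step and arbitrary frames before. We then translate until $|o|\le1/\lambda$, which takes an expected $C\sqrt m\,\lambda\le Cm^7$ layers.

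**Setting the switches.** The scaled output is $e+\lambda M\tilde v$, where $\tilde v$ is the output of the perturbed program and
$$e=\lambda V_*^\top o,\qquad M=V_*^\top X,\qquad|e|\le1,\qquad\|M\|\le1,\qquad\|M^{-1}\|\le Cm^4 .$$
Neither $e$ nor $M$ depends on the switches.

We want the accumulators to hold $(\lambda M)^{-1}(f(x)-e)$. In item 3 we have $f_j=\sqrt5\,w_j\cdot v-2\,w_0\cdot v$ and $1=w_0\cdot v$. So the desired vector has entries $\sum_jH_{ij}\,w_j\cdot v$, where
$$|H_{ij}|\le Cm^{9/2}/\lambda\le m^{-2}$$
for $C_0$ large. We set the switches according to the signs and binary digits of $m^2H_{ij}$. With the unperturbed program, the scaled output is then $f(x)$ up to error $C\lambda\eta$.

**Error.** On $|v|\le4$, each perturbed step differs from the exact one by at most $20\eta$. By induction, the registers differ by at most $CJ\Lambda\eta$. So they stay in $|v|\le4$, and all ReLUs in item 3 have positive arguments. The output error is at most $C\lambda J\Lambda\eta\le\epsilon$.

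**Lipschitz constant.** The ticket is continuous and piecewise affine. On each piece, its Jacobian is a product of Jacobians of perturbed steps. Each factor is within $C\eta$ of the exact factor with the same activation pattern. The exact product, including the readout, has norm at most $(1+C\lambda\eta)\Lambda$. The perturbations add at most $C\lambda J\Lambda\eta$. Hence $\lambda f_\epsilon$ is $(\Lambda+\epsilon)$-Lipschitz.

**Probability.** The expected number of layers used is at most $D_0=e^{Ct}m^{5/2}J\log(1/\eta)+Cm^7$. By Markov's inequality, a segment of $2D_0$ layers suffices with probability at least $1/2$. The network contains $\lceil\log_2(1/\delta)\rceil$ independent segments of this length. We use one that succeeds and prune all biases outside it.

**Running time.** The subset sums in Lemma A.1(b) involve $O(\log(1/\eta))$ numbers, so exhaustive search takes time $\eta^{-O(1)}$. Every other decision is a direct test by standard linear algebra. ∎

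### A.6 Lower Bound: Proof of Theorem 4.2

Let $Y$ have $2r$ columns, and let $Y_1$ consist of the first $r$. Define
$$R(Y)=\frac{\det(Y^\top Y)}{\det(Y_1^\top Y_1)^2},$$
with $R(Y)=0$ if the columns are dependent. This ratio is invariant under scaling of $Y$. If $Y=QT$ is a QR decomposition, then
$$R(AY)=R(AQ)\,R(Y).\tag{2}$$

Let $S$ be an $m\times m$ diagonal matrix with entries in $\{0,1,2\}$. Its *cost* is $m$ minus the larger of the numbers of ones and twos.

**Lemma A.5.** *There is a universal $c_2\in(0,1/4]$ with the following property. Let $r\ge2$ and $\theta=c_2r$, and let $Q\in\mathbb R^{m\times2r}$ be a uniform orthonormal frame. If $S$ has cost $n$, then*
$$\mathbb E\,R(SQ)^\theta\le e^{-cnr^3/m^2}.$$

*Proof.* We may assume that $S$ has at least $2r$ nonzero entries.

*Zeros.* Delete one row $x$ of a uniform frame in $\mathbb R^p$, where $2r<p\le m$. By rotation invariance, the result has a QR decomposition $Q'T$, with $Q'$ uniform in $\mathbb R^{p-1}$ and independent of $T$. By (2), the zeros therefore contribute independent factors. Each factor has the form $\prod_{j\le r}\rho_{j+r}/\rho_j$, where the variables
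$$\rho_j=\frac{1-x_1^2-\dots-x_j^2}{1-x_1^2-\dots-x_{j-1}^2}\sim\mathrm{Beta}\big(\alpha_j,\tfrac12\big),\qquad\alpha_j=\frac{p-j}2,$$
are independent.

Put $g(\alpha)=\log\Gamma(\alpha)-\log\Gamma(\alpha+\frac12)$, so that $\log\mathbb E\rho_j^s=g(\alpha_j+s)-g(\alpha_j)$. For $0<\alpha\le(m-1)/2$,
$$g''(\alpha)=\sum_{i\ge0}\Big[(\alpha+i)^{-2}-(\alpha+i+\tfrac12)^{-2}\Big]\ge\sum_{i\ge0}(\alpha+i+\tfrac12)^{-3}\ge\frac2{m^2}.$$
Since $\alpha_j=\alpha_{j+r}+r/2$, it follows that
$$\log\mathbb E\Big(\frac{\rho_{j+r}}{\rho_j}\Big)^{\theta}=-\int_0^\theta\!\!\int_0^{r/2-\theta}g''(\alpha_{j+r}+a+a')\,da\,da'\le-\frac{\theta r}{2m^2}.$$
Thus each zero contributes a factor of at most $\exp(-\theta r^2/(2m^2))$ to the expectation.

*Ones and twos.* We are left with a uniform frame $Q=[Q_1,Q_2]$ in some dimension $p\in[2r,m]$. After scaling, $S^2$ becomes $M=I+\gamma\Pi$. Here $\gamma\in\{3,-3/4\}$, and $\Pi$ is a projection of rank $n'=n-(m-p)\le p/2$. Put $F=\log R(M^{1/2}Q)$ and
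$$\Delta=(Q_1^\top MQ_1)^{-1/2}\,Q_1^\top MQ_2\,(Q_2^\top MQ_2)^{-1/2}.$$
The frames $Q_1$ and $Q_2$ have the same law, and $I/4\preceq M\preceq4I$. Hence
$$\mathbb EF=\mathbb E\log\det(I-\Delta^\top\Delta)\le-c\,\mathbb E\|Q_1^\top\Pi Q_2\|_F^2=-\frac{c\,r^2\,n'(p-n')}{(p-1)p(p+2)}\le-\frac{c\,n'r^2}{p^2}.$$

We may regard $Q$ as the first columns of a Haar element of $SO(p)$, since $F$ does not depend on the signs of the columns. For skew-symmetric $A$, the derivative of $\log\det(Q^\top MQ)$ along $e^{sA}Q$ is
$$2\gamma\operatorname{tr}\big[(Q^\top MQ)^{-1}Q^\top\Pi AQ\big].$$
The same formula holds for $Q_1$. Thus $|\nabla F|^2\le CZ$, where $Z=\|\Pi Q\|_F^2$. We also have $|\nabla Z|^2\le4Z$ and $\mathbb EZ=2rn'/p$.

The group $SO(p)$ satisfies a logarithmic Sobolev inequality with constant $C/p$ in the Frobenius metric [17, Ch. 5]. By [4, Thm. 2.1], every smooth function $\Psi$ therefore satisfies
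$$\mathbb Ee^{\Psi-\mathbb E\Psi}\le\mathbb Ee^{C|\nabla\Psi|^2/p}.$$
For $\Psi=\tau Z$ with $0\le\tau\le cp$, the right side is at most $(\mathbb Ee^{\tau Z})^{1/2}$. This gives $\mathbb Ee^{\tau Z}\le e^{2\tau\mathbb EZ}$.

Now take $\Psi=\theta F$ and $\tau=C\theta^2/p$, which is allowed for small $c_2$. We obtain
$$\mathbb Ee^{\theta F}\le\exp\Big(-\frac{c\,\theta n'r^2}{p^2}+\frac{C\theta^2n'r}{p^2}\Big).$$
For small $c_2$, this is at most $e^{-cn'r^3/m^2}$. Multiplying by the factors from the zeros proves the lemma. ∎

**Reduction to slope patterns.** Suppose that some biases and output scale yield a $K$-Lipschitz function $g$ within $1/2$ of the identity. Then $g(x)\cdot x\ge1/2$ on the unit sphere. By the divergence theorem, the mean of $\operatorname{tr}\nabla g$ over the ball is at least $d/2$.

Almost everywhere, $\nabla g$ is a scalar multiple of a matrix
$$J=PW_{D+1}S_DW_D\cdots S_1W_1P^\top,$$
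where the $S_l$ are diagonal with entries in $\{0,1,2\}$. So, for some *pattern* $(S_1,\dots,S_D)$, the event
$$\mathcal E=\Big\{J\ne0,\ \ |\operatorname{tr}J|\ge\frac d{2K}\|J\|\Big\}$$
occurs. It is invariant under scaling, so we may assume that $S_l=I$ in each layer of cost zero. Fix a pattern of total cost $N$. We bound $\Pr(\mathcal E)$ in two ways.

**First bound.** The law of $J$ is invariant under left multiplication by $O\in SO(d)$. The function $O\mapsto\operatorname{tr}(OJ)$ has mean zero and is $\sqrt d\,\|J\|$-Lipschitz. A $1$-Lipschitz function on $SO(d)$ deviates from its mean by at least $s$ with probability at most $2e^{-cds^2}$ [17, Ch. 5]. Hence
$$\Pr(\mathcal E)\le2e^{-cd^2/K^2}.\tag{3}$$

**Second bound.** Let $r=\lfloor d/(8K)\rfloor$. On $\mathcal E$, the singular values of $J/\|J\|$ sum to at least $d/(2K)$. So at least $2r$ of them exceed $1/(4K)$. By the Cauchy–Binet formula, some set $I$ of $2r$ columns satisfies
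$$R(J_I)\ge2^{-d}(4K)^{-4r}\ge e^{-Cd}.$$

Fix $I$. Each $W_l$ turns the current frame into a uniform one that is independent of the past. Apply (2) and Lemma A.5 to every layer, and also to the final projection $P$. This gives $\mathbb E\,R(J_I)^\theta\le e^{-cNr^3/m^2}$. Markov's inequality and a union bound over $I$ yield
$$\Pr(\mathcal E)\le\exp\big(Cd^2-cNr^3/m^2\big).\tag{4}$$

**Union bound.** Take a weighted geometric mean of (3) and (4), with a small weight on (4) that depends only on $K$. For $d\ge d_K$, this gives a constant $\kappa=\kappa(K)>0$ with
$$\Pr(\mathcal E)\le\exp\big(-\kappa d^2-\kappa Nd^3/m^2\big).$$
A layer has at most $\binom mn4^n$ slope matrices of cost $n$. The sum over all patterns is therefore at most
$$e^{-\kappa d^2}\Big(1+4e^{-\kappa d^3/m^2}\Big)^{mD}\le\exp\Big(-\kappa d^2+4mD\,e^{-\kappa d^3/m^2}\Big).$$
With $c_K=\kappa/8$, the assumption on $D$ makes this at most $e^{-\kappa d^2/2}$. ∎
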